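# One projection inequality proves the Petri net and pinning criteria for unitary biochemical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unitary biochemical networks with monotonic reaction rates, embedded in a linear differential inclusion. Blanchini, Devia and Giordano showed that a single weak polyhedral Lyapunov function serves all positive parameter values exactly when an associated Petri net, with signed tokens, reaches finitely many markings from each initial one. For parameters within fixed bounds, they also showed that a strong polyhedral Lyapunov function valid for all large pinning gains exists exactly when the unpinned subsystem has a strong polyhedral Lyapunov function. We give short, self-contained proofs of both equivalences. Their necessity parts are instances of the same inequality for projections, which follows from convexity and one substitution. No trajectories, matrix exponentials or converse Lyapunov theorems are needed.

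## I. Introduction and Motivation

The reactions of a biochemical network are usually much better known than their rates. It is therefore useful to have stability certificates that depend on the reactions alone, and polyhedral Lyapunov functions (PLFs) provide them for many networks [2]–[5].

For unitary networks, Blanchini, Devia and Giordano [1] characterised the existence of a structural PLF by the finiteness of a generalised Petri net (GPN). Their Theorem 2 connects the GPN with the iterative procedure of Blanchini and Giordano [2]. The connection with PLFs is imported from [2], which relates the stability of a differential inclusion to that of a difference inclusion.

The other main result of [1], its Theorem 3, concerns *pinning*, namely high-gain feedback at selected nodes. Sufficiency is proved there through vertex equations and diagonal dominance. Necessity requires a singular perturbation lemma on invariant sets, a spectral shift and a converse Lyapunov theorem.

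In this paper we treat the two results together. A fast reaction and a pinning feedback both add a term $\gamma(P-I)$ to the state matrix, where $P$ is a projection. A norm that remains a Lyapunov function for all large $\gamma$ cannot be increased by $P$, and this settles the harder half of each result.

The contributions are the following.

- We prove this inequality by one substitution (Section III).
- We obtain the whole Petri net equivalence, including the part that [1] imports from [2], as a cycle of four short implications (Section III-A).
- We prove the pinning equivalence with an explicit Lyapunov function in each direction. Given the inequality, necessity takes one line and preserves the decay rate (Section IV).
- We recover the black hole criterion [1, Theorem 4] as a special case of the Petri net equivalence (Section IV-A).

Several ingredients are known. Testing stability on the projections associated with the reactions, and exploiting their integer entries, are ideas of [2]; see [5] for related constructions. The counting steps in our Theorem 1 follow [1]. Inequality (5) below is the classical dissipativity inequality [6], and the sufficiency part of our Theorem 2 is a block estimate of the kind used by Ström [7].

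Two results are close to our necessity argument. Davydov, Proskurnikov and Bullo [8, Lemma 11] show that passing to a principal submatrix does not increase the logarithmic norm, provided that the vector norm is monotonic. Our last step is their computation, with the projection inequality replacing monotonicity. Ofir and Margaliot [9] identify the norms that preserve contraction under arbitrary diagonal damping as the orthant-monotonic ones. We deal instead with a single, possibly oblique, projection.

## II. Problem Formulation

Let $x\in\mathbb R^n_+$ be the vector of concentrations in the network

$$\dot x=Sg(x)+g_0, \tag{1}$$

with stoichiometric matrix $S$, reaction rates $g$ and constant influx $g_0$.

**Assumption 1.** System (1) has an equilibrium $\bar x$ and is *unitary*: $S_{jk}\in\{-1,0,1\}$. Each rate $g_k$ depends exactly on the variables $x_j$ with $S_{jk}=-1$, and it is continuously differentiable and increasing in them.

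Number the pairs $(j,k)$ with $S_{jk}=-1$ by $i=1,\dots,q$. For the $i$th pair, let $B_i$ be the $k$th column of $S$ and let $C_i=e_j$, the $j$th canonical vector. Let $B$ have columns $B_i$ and let $C$ have rows $C_i^\top$.

Averaging the Jacobian between $\bar x$ and $x$ shows that $z=x-\bar x$ satisfies $\dot z=BDCz$, where the diagonal matrix $D$ collects the averages of the derivatives $\partial g_k/\partial x_j$. As in [1], we treat these as arbitrary positive parameters and study the differential inclusion

$$\dot z=BD(t)Cz=\sum_{i=1}^q D_i(t)(\Phi_i-I)z,\qquad \Phi_i=I+B_iC_i^\top. \tag{2}$$

Since $C_i^\top B_i=-1$, the matrices $\Phi_i$ are integer projections:

$$\Phi_i\in\mathbb Z^{n\times n},\qquad \Phi_i^2=\Phi_i. \tag{3}$$

**Definition 1.** A norm $V$ is a *Lyapunov function (LF) with rate* $\beta\ge0$ for a family of matrices if, for all $z$ and all $M$ in the family,

$$\dot V(z;M):=\lim_{h\to0^+}\frac{V(z+hMz)-V(z)}{h}\le-\beta V(z).$$

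The limit exists by convexity. The LF is *weak* if this holds with $\beta=0$ and *strong* if it holds with some $\beta>0$. It is a *PLF* if its unit ball is a polytope or, equivalently, if $V(z)=\|Fz\|_\infty$ for some $F$ of full column rank.

Two parameter ranges occur. A *structural PLF* is a weak PLF for (2) that is common to all positive diagonal $D$. Strong LFs are instead considered on a box

$$\mathcal D=\{D:\ D_i^-\le D_i\le D_i^+\},\qquad 0<D_i^-\le D_i^+<\infty. \tag{4}$$

The box is arbitrary but fixed. As in [1], strong LFs and gain thresholds may depend on it.

## III. Polyhedral Lyapunov Functions and Petri Net Finiteness

**Lemma 1 (Projection inequality).** Let $A$ and $P$ be real $n\times n$ matrices with $P^2=P$. If a norm $V$ is a weak LF for $M_\gamma=A+\gamma(P-I)$ for all sufficiently large $\gamma$, then

$$V(Pz)\le V(z)\quad\text{for all } z.$$

*Proof.* For any $w$ and any large $\gamma$, the convex function $t\mapsto V(w+tM_\gamma w)$ has a non-positive right derivative at $0$, so it is non-increasing for $t\le0$. Hence

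$$V(w)\le V(w-hM_\gamma w)\quad\text{for all } h>0. \tag{5}$$

Given $z$ and a small $h>0$, choose

$$w=Pz+h(z-Pz),\qquad \gamma=(1-h)/h^2.$$

Then $(P-I)w=-h(z-Pz)$, so

$$w-hM_\gamma w=w+(1-h)(z-Pz)-hAw=z-hAw.$$

Thus $V(w)\le V(z-hAw)$. As $h\to0$ we have $w\to Pz$, and the claim follows. ∎

### A. The generalised Petri net

The GPN of [1] has one node per species. A *marking* $\tau\in\mathbb Z^n$ assigns a signed number of tokens to each node. The transition associated with the $i$th pair $(j,k)$ removes $\tau_j$ tokens from each reactant of reaction $k$, thereby emptying node $j$, and adds $\tau_j$ tokens to each product. It therefore maps $\tau$ to $\tau+\tau_jB_i=\Phi_i\tau$.

Let $\Pi_k$ be the set of products of $k$ factors from $\{\Phi_1,\dots,\Phi_q\}$, and let $\Pi=\bigcup_{k\ge1}\Pi_k$ be the semigroup of all products. The markings reachable from $\tau$ form the set $\mathcal R(\tau)=\{G\tau: G\in\Pi\}$. This set consists of integer vectors, so it is finite if and only if it is bounded.

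**Procedure 1** ([1], [2]). Starting from $\mathcal Y^0=\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}$, compute the polytopes

$$\mathcal Y^{k+1}=\operatorname{conv}\bigcup_{i=1}^q\Phi_i\mathcal Y^k,$$

and stop when $\mathcal Y^{k+1}=\mathcal Y^k$.

**Theorem 1.** If the matrices $\Phi_i$ satisfy (3), as they do for every unitary network, the following statements are equivalent.

- (i) The reachable set $\mathcal R(\tau)$ is finite for every $\tau\in\mathbb Z^n$.
- (ii) The semigroup $\Pi$ is finite.
- (iii) Procedure 1 stops.
- (iv) System (2) has a structural PLF.

*Proof.* (i) ⇒ (ii). The $j$th column of any $G\in\Pi$ belongs to the finite set $\mathcal R(e_j)$.

(ii) ⇒ (iii). Repeating a factor does not change a product, so $\Pi_1\subseteq\Pi_2\subseteq\dots\subseteq\Pi$. Hence $\Pi_{k+1}=\Pi_k$ for some $k$. Since $\mathcal Y^k=\operatorname{conv}\bigcup_{G\in\Pi_k}G\mathcal Y^0$, we get $\mathcal Y^{k+1}=\mathcal Y^k$.

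(iii) ⇒ (iv). If $\mathcal Y^{k+1}=\mathcal Y^k$, every $\Phi_i$ maps the polytope $\operatorname{conv}(\mathcal Y^0\cup\dots\cup\mathcal Y^k)$ into itself. This polytope is symmetric and contains $\mathcal Y^0$, so it is the unit ball of a polyhedral norm $V$, and $V(\Phi_iz)\le V(z)$. For any positive $D$ and small $h>0$, the vector

$$z+hBDCz=\Big(1-h\sum_iD_i\Big)z+\sum_i hD_i\,\Phi_iz \tag{6}$$

is a convex combination of $z,\Phi_1z,\dots,\Phi_qz$. Its norm is therefore at most $V(z)$, which gives $\dot V(z;BDC)\le0$.

(iv) ⇒ (i). Let $V$ be a structural PLF. Setting $D_i=1+\gamma$ and all other parameters to $1$ gives the state matrix $BC+\gamma(\Phi_i-I)$. By Lemma 1, no $\Phi_i$ increases $V$. Hence $\mathcal R(\tau)$ lies in the ball $\{y:V(y)\le V(\tau)\}$, which contains finitely many integer points. ∎

**Remark 1.** The last implication uses only that $V$ is a norm. So, under (3), if any norm is a weak LF for all positive $D$, then a polyhedral one is too.

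**Remark 2.** The initial polytope must be retained in (iii) ⇒ (iv), because the final one can have empty interior. For the network $X_1\to\emptyset$, the procedure stops at $\mathcal Y^1=\{0\}$.

## IV. Pinning Control

Let $0<p<n$ and write $z=(z_1,z_2)$, where $z_1\in\mathbb R^p$ collects the pinned variables. Partition the rows of $B$ and the columns of $C$ accordingly. In this section, $B_1,B_2,C_1,C_2$ denote the resulting blocks, and $A_{rs}=B_rDC_s$. The feedback $-\gamma z_1$ gives

$$\dot z=A(D,\gamma)z,\qquad A(D,\gamma)=\begin{bmatrix}A_{11}-\gamma I&A_{12}\\A_{21}&A_{22}\end{bmatrix}=BDC+\gamma(P-I), \tag{7}$$

where $P$ is the projection $P(z_1,z_2)=(0,z_2)$. The unpinned subsystem is

$$\dot z_2=A_{22}z_2=B_2DC_2z_2. \tag{8}$$

**Theorem 2.** Let $B$ and $C$ be any real matrices of compatible sizes, and let $D$ range over a box (4). The following statements are equivalent.

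- (i) Subsystem (8) has a strong PLF $U$.
- (ii) There are a polyhedral norm $V$ and $\bar\gamma>0$ such that $V$ is a strong LF for (7) for each $\gamma\ge\bar\gamma$.

*Proof.* (i) ⇒ (ii). Let $U$ have rate $\beta>0$, and write $|\cdot|$ for the $\infty$-norm. Since $\mathcal D$ is bounded, there is $L>0$ such that, for all $z$ and all $D\in\mathcal D$,

$$|A_{11}z_1+A_{12}z_2|\le L\big(|z_1|+U(z_2)\big),\qquad U(A_{21}z_1)\le L|z_1|.$$

For $\varepsilon>0$, define

$$V(z)=\varepsilon|z_1|+U(z_2).$$

This norm is a maximum of finitely many linear functions, so it is polyhedral. For $0<h<1/\gamma$, the triangle inequality gives

$$V(z+hA(D,\gamma)z)\le\varepsilon(1-h\gamma)|z_1|+\varepsilon hL\big(|z_1|+U(z_2)\big)+U(z_2+hA_{22}z_2)+hL|z_1|.$$

Therefore

$$\dot V(z;A(D,\gamma))\le-(\gamma-L-L/\varepsilon)\,\varepsilon|z_1|-(\beta-\varepsilon L)\,U(z_2).$$

Given any $\beta'\in(0,\beta)$, take $\varepsilon=(\beta-\beta')/L$ and $\bar\gamma=\beta'+L+L/\varepsilon$. Then $V$ has rate $\beta'$ for all $\gamma\ge\bar\gamma$.

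(ii) ⇒ (i). Lemma 1, applied to (7) with any fixed $D\in\mathcal D$, shows that $P$ does not increase $V$. Define $U(z_2)=V(0,z_2)$, which is a polyhedral norm. For $z=(0,z_2)$, $D\in\mathcal D$ and $h>0$,

$$U(z_2+hA_{22}z_2)=V\big(P[z+hA(D,\bar\gamma)z]\big)\le V\big(z+hA(D,\bar\gamma)z\big).$$

Subtract $U(z_2)=V(z)$, divide by $h$ and let $h\to0^+$. If $V$ has rate $\beta>0$ at the gain $\bar\gamma$, we obtain $\dot U(z_2;A_{22})\le-\beta U(z_2)$. ∎

### A. Black holes and the free variables

A *black hole* [1] is a node whose tokens are always discarded. When nodes $1,\dots,p$ are black holes, the transitions become

$$P\Phi_iP=\operatorname{diag}(0,\Psi_i),\qquad \Psi_i=I+b_ic_i^\top,$$

where $b_i$ is the $i$th column of $B_2$ and $c_i^\top$ is the $i$th row of $C_2$.

**Theorem 3.** Under Assumption 1, subsystem (8) has a structural PLF if and only if the GPN with black holes at nodes $1,\dots,p$ has a bounded reachable set from every integer marking.

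*Proof.* Let the $i$th row of $C$ be $e_j^\top$. If $j\le p$, then $c_i=0$ and $\Psi_i=I$. If $j>p$, then $c_i^\top b_i=-1$. In both cases $\Psi_i$ is an integer projection. Since $A_{22}=\sum_iD_i(\Psi_i-I)$, the claim is Theorem 1 for the matrices $\Psi_i$. ∎

Theorem 3 provides a weak PLF, whereas Theorem 2 needs a strong one. In [1], the two are connected through the non-singularity criterion of [3] and a converse Lyapunov theorem. For completeness, the appendix proves the required fact directly. It plays no role in Theorems 1–3.

**Proposition 1.** Assume that (3) and the equivalent conditions of Theorem 1 hold, and that $BDC$ is non-singular for at least one positive $D$. Then (2) has a strong PLF on every box (4).

Applying Proposition 1 to the matrices $\Psi_i$, and then Theorem 2, gives the stabilisation result [1, Corollary 2] for unitary networks.

**Corollary 1.** Under Assumption 1, suppose that the GPN with black holes at nodes $1,\dots,p$ has bounded reachable sets, and that $B_2DC_2$ is non-singular for some positive $D$. Then, for every box (4), there is $\bar\gamma$ such that (7) has a strong PLF, and hence is exponentially stable, for all $\gamma\ge\bar\gamma$.

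## V. Pinning Control of a Reaction Network

**Example 1.** Consider the network from [1] with a constant influx of $X_1$ and the five reactions

$$X_1\to X_2+X_3,\quad X_2\to X_1,\quad X_3\to X_1,\quad X_2\to\emptyset,\quad X_3\to\emptyset,$$

numbered in this order. Since $\Phi_3\Phi_2\Phi_1e_1=2e_1$, Theorem 1 excludes a structural PLF.

With $z=(\zeta_1,\zeta_2,\zeta_3)$, the norm $V=2|\zeta_1|+|\zeta_2|+|\zeta_3|$ nevertheless satisfies

$$\dot V\le(D_2-D_4)|\zeta_2|+(D_3-D_5)|\zeta_3|.$$

It is thus a weak PLF on any box where $D_4\ge D_2$ and $D_5\ge D_3$. This shows why condition (iv) of Theorem 1 cannot be restricted to a single box.

Now make $X_1$ a black hole. Each transition then either clears a free node or leaves both unchanged, so the reachable sets are bounded. Moreover, $A_{22}=-\operatorname{diag}(D_2+D_4,\,D_3+D_5)$ is non-singular, and Corollary 1 applies. Explicitly, for the pinned system the norm $V=\|z\|_1$ satisfies

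$$\dot V\le-(\gamma-D_1)|\zeta_1|-D_4|\zeta_2|-D_5|\zeta_3|.$$

If $0<a\le D_i\le b$ for all $i$, it has rate $a$ for every $\gamma\ge a+b$.

## VI. Concluding Discussion

The Petri net criterion and the pinning criterion of [1] have a common cause: a norm that tolerates an arbitrarily fast relaxation towards a projection is not increased by that projection. When the projection is a transition, all reachable markings stay in a ball, and integrality makes them finite in number. When the projection clears the pinned nodes, the norm restricts to a Lyapunov function for the free variables, with the same rate.

Integrality enters the proof of Theorem 1 only in its last sentence. For real projections, the same argument shows that a structural PLF makes the semigroup bounded, but it no longer yields finiteness.

## Appendix: Proof of Proposition 1

The role of non-singularity comes from [3], and a test at a single parameter value appears in [4]. The final construction is standard; see for instance [10].

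Let $V$ be a polyhedral norm that no $\Phi_i$ increases, as in the proof of Theorem 1, and choose $N$ with $\Pi_N=\Pi$. Fix $h>0$ with $h\sum_iD_i^+<1$. Let $\mathcal T$ be the finite set of matrices $I+hBDC$, with $D$ a vertex of $\mathcal D$. By (6), any product $T$ of $N$ matrices from $\mathcal T$ is a convex combination of the elements of $\Pi\cup\{I\}$ in which every weight is positive. In particular, $V(Tz)\le V(z)$.

Suppose that $V(Tz)=V(z)=1$. Take a supporting linear functional $f\le V$ with $f(Tz)=1$. Since all weights are positive, $f(Gz)=1$ for every $G\in\Pi\cup\{I\}$. Let $E$ be the span of these vectors $Gz$, and let $A=\sum_iD_i(\Phi_i-I)$ be the non-singular matrix in the hypothesis. Then $AE\subseteq E$, hence $AE=E$. On the other hand,

$$f(AGz)=\sum_iD_i\big(f(\Phi_iGz)-f(Gz)\big)=0.$$

So $f$ vanishes on $E$, contradicting $f(z)=1$.

By compactness of the unit sphere, there is therefore $\rho\in(0,1)$ such that $V(Tz)\le\rho^NV(z)$ for all $z$ and all of the finitely many products $T$. The polyhedral norm

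$$W(z)=\max\{\rho^{-k}V(T_k\cdots T_1z):\ 0\le k<N,\ T_1,\dots,T_k\in\mathcal T\}$$

then satisfies $W(T_0z)\le\rho W(z)$ for each $T_0\in\mathcal T$. By convexity, $W(z+hBDCz)\le\rho W(z)$ for all $D\in\mathcal D$, and

$$\dot W(z;BDC)\le\frac{W(z+hBDCz)-W(z)}{h}\le-\frac{1-\rho}{h}\,W(z).$$

Hence $W$ is a strong PLF on $\mathcal D$. ∎
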